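\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\KK}{\mathcal{K}}

\title{Root-$n$ Inference from an Inverted Chatterjee Test:\\ Fragmentation, Center of Mass, and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Lee obtain a confidence set for a structural parameter by inverting Chatterjee's test of independence between a residual and an instrument. In smooth models this test only detects deviations of order $n^{-1/4}$. We show that the center of mass of the set is nevertheless $\sqrt n$-consistent and asymptotically normal. We assume a scalar parameter, a continuous regressor, a continuous and relevant instrument, a smooth error density, and moment conditions. The set then has measure of order $n^{-1/4}$ and a diverging number of components. Its convex hull has length of order $(\log n/n)^{1/4}$ and coverage tending to one at every nominal level. The measure and the first three moments of the set determine a valid confidence interval of length $O_p(n^{-1/2})$, with no bandwidth and no preliminary estimator. In a regression with a uniformly distributed regressor, the midpoint of this interval has efficiency $84/85$ relative to the Cram\'er--Rao bound for every error density satisfying our conditions.
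\end{abstract}

\section{Introduction}

Test inversion is a standard route to confidence sets in structural models, and the precision of the resulting set is usually judged by the power of the test. This paper studies a case in which that judgment misses most of the information in the set.

Our starting point is the welfare analysis of \citet{FL}. In their demand model, price $P$, consumption $Y$ and a preference shock $W$ satisfy $W=P-\theta_0/Y$, and $W$ is independent of an instrument $Z$. They retain each $\theta$ at which the test of \citet{C21} does not reject independence between $P-\theta/Y$ and $Z$. The smallest and largest retained values are then turned into bounds on a consumer's welfare loss. Because the test has low power, they also propose intersecting the set with an interval based on an estimator such as 2SLS.

We ask what can be learned about $\theta_0$ from the retained set alone. The question is prompted by their theorem that Chatterjee statistics built on sufficiently different orderings of the data are asymptotically independent, even with a common instrument. They apply it across goods. But different values of $\theta$ for a single good also order the data differently. This suggests that the noise in the statistic is renewed many times along the parameter axis. If so, the set records many nearly independent trials, and its two extreme points are a poor summary of them.

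We confirm this for a scalar parameter, a continuous regressor, a continuous and relevant instrument, and a smooth error density, under the moment conditions in Section \ref{sec.model}. There are three results.

First, we find the local density of the set, meaning the fraction of parameter values near $\theta$ that are retained (Theorem \ref{thm.density}). The set has measure of order $n^{-1/4}$ and a diverging number of components. Its convex hull has length of order $(\log n/n)^{1/4}$ and covers $\theta_0$ with probability tending to one, whatever the nominal level.

Second, the center of mass of the set is $\sqrt n$-consistent and asymptotically normal (Theorem \ref{thm.main}). The skewness of the set estimates the asymptotic bias of the center, and the measure of the set estimates an upper bound on its standard deviation. Recentering the set and multiplying its measure by a known constant times $n^{-1/4}$ therefore gives a valid confidence interval.

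Third, the estimator uses the score of the unknown error density without ever estimating it. With an additive first stage, its efficiency relative to an oracle who knows that density does not depend on the density (Proposition \ref{prop.eff}). For a monotone first stage, the efficiency is $84/85$ when the fitted regressor is uniform and about $0.91$ when it is normal.

Two lines of work are related. The first concerns the power of Chatterjee's test. \citet{CB} and \citet{SDH} show that it has trivial power against standard $n^{-1/2}$ alternatives, and \citet{ADN} establish the $n^{-1/4}$ detection boundary. Later papers improve the rate by changing the statistic. \citet{LH} use a growing number of neighbors and come arbitrarily close to the parametric exponent. \citet{AD} use a kernel estimator, and \citet{CGZ} obtain the boundary $(nd_n)^{-1/4}$ with regular graphs of degree $d_n=o(n)$. Those are tests for a single pair of variables. We leave the statistic unchanged and reach the rate $n^{-1/2}$ exactly, by using its joint behavior along a parametric family of residuals. This needs more than joint asymptotic normality. The covariance between two acceptance decisions must be $o(n^{-1/2})$, which is smaller than the error in a Berry--Esseen bound. Lemmas \ref{lem.low} and \ref{lem.high} provide the required estimates.

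The second line concerns estimators derived from tests and rough criteria. \citet{HL} and \citet{Ad} derive estimators from rank tests, and \citet{Le} estimates a standard error from the length of a confidence interval. There the estimator inherits the Pitman efficiency of the test, whereas our test has Pitman efficiency zero. A center of mass is a quasi-posterior mean in the spirit of \citet{CH}, and \citet{JPW} show that such averaging can improve on cube-root rates. Adaptation to an unknown error density goes back to \citet{St} and \citet{Bi}, who estimate the score by smoothing. \citet{La} avoids tuning under symmetry and log-concavity, and \citet{Po} studies efficient estimation under independence restrictions. We do not improve on the efficiency of those estimators. Our finding is that an inverted Chatterjee test already contains comparable information.

Section \ref{sec.model} gives the model. Section \ref{sec.results} states the main results, Section \ref{sec.welfare} applies them to welfare bounds, and Section \ref{sec.conc} concludes. All proofs are in the Appendix.

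\section{The Model and the Confidence Set}\label{sec.model}

Let $\Theta$ be a compact interval with $\theta_0$ in its interior. The researcher observes instruments $Z_i$ and can compute residuals $R_i(\theta)$ for $i=1,\ldots,n$. Sort the sample by $R_i(\theta)$, breaking ties by index, and let $r_i$ be the rank of the instrument in position $i$. Chatterjee's coefficient is
\[
\xi_n(\theta)\coloneqq1-\frac{3\sum_{i=1}^{n-1}|r_{i+1}-r_i|}{n^2-1}.
\]
Put $\sigma\coloneqq\sqrt{0.4}$, fix $\alpha\in(0,1)$, and let $z\coloneqq\Phi^{-1}(1-\alpha)$. The confidence set of \citet{FL} for one parameter is
\begin{equation}\label{eq.CS}
CS\coloneqq\{\theta\in\Theta:\sqrt n\,\xi_n(\theta)\le\sigma z\}.
\end{equation}
We write $|CS|$ for its Lebesgue measure. The distribution of the data is fixed as $n\to\infty$.

\begin{assum}\label{a.model}
i) The vectors $O_i=(W_i,X_i,Z_i)\in\mathbb R^3$ are i.i.d., $Z$ has a continuous distribution function $F_Z$, and $W\perp Z$. ii) $R_i(\theta)=c(\theta)\{W_i-\gamma(\theta)X_i\}$ for nonrandom functions $c>0$ and $\gamma$. The function $\gamma$ is one-to-one and three times continuously differentiable, with value $0$ and derivative $1$ at $\theta_0$.
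\end{assum}

\begin{assum}\label{a.rel}
$\E(X|Z)$ is not almost surely constant.
\end{assum}

\begin{assum}\label{a.smooth}
i) $W$ has a conditional density $f(w|x,z)$ given $(X,Z)$. This density and its first four derivatives $f^{(j)}$ in $w$ are uniformly bounded and continuous in $w$. The variables $\ell_j\coloneqq f^{(j)}(W|X,Z)/f(W|X,Z)$ satisfy $\E|\ell_j|^{8/j}<\infty$ for $j=1,\ldots,4$. ii) $\E X^8<\infty$, and $\E|W|^p<\infty$ for some $p>2$. iii) $X$ has a uniformly bounded conditional density given $W$.
\end{assum}

The researcher need not know $c$ or $\gamma$.

\begin{exm}
In the linear model $Y=\theta_0X+W$, take $R(\theta)=Y-\theta X$ and $\gamma(\theta)=\theta-\theta_0$. Suppose that $Z=X$ has a bounded density and eight moments. Then Assumption \ref{a.smooth} holds for normal and logistic errors, finite normal mixtures, and Student errors with more than two degrees of freedom.
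\end{exm}

\begin{exm}\label{ex.demand}
In the demand model, let $\Theta\subset(0,\infty)$ and $R(\theta)=P-\theta/Y$. Since $1/Y=(P-W)/\theta_0$, Assumption \ref{a.model}-ii) holds with $c(\theta)=\theta/\theta_0$, $X=P/\theta_0$ and $\gamma(\theta)=\theta_0(\theta-\theta_0)/\theta$. The assumptions are compatible with the restriction $0<W<P$. For instance, let $Z=P$ be uniform on $[1,2]$ and let $W$ be $\mathrm{Beta}(9,9)$.
\end{exm}

\begin{remark}
Assumption \ref{a.smooth} excludes densities with jumps. Our results therefore do not describe the simulation designs in \citet{FL}, whose shocks are uniform variables or scaled squares of them.
\end{remark}

\section{Inference from the Shape of the Confidence Set}\label{sec.results}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2[0,1]$. Put $U\coloneqq F_Z(Z)$, and let $e(u)$ be the function $t\mapsto1(u\le t)-t$. The covariance operator of $e(U)$ has kernel $\KK(s,t)\coloneqq s\wedge t-st$ and eigenvalues $(k\pi)^{-2}$, $k\ge1$. Define
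\begin{equation}\label{eq.g}
g(W)\coloneqq\E\{e(U)X\ell_1|W\},\qquad a\coloneqq6\,\E\|g(W)\|^2,\qquad G_n\coloneqq\frac{12}{\sqrt n}\sum_{i=1}^n\langle e(U_i),g(W_i)\rangle.
\end{equation}
The summands of $G_n$ have mean zero and finite variance. The population version of Chatterjee's coefficient is $\xi(\theta)\coloneqq6\,\E\|\E\{e(U)|R(\theta)\}\|^2$. Lemma \ref{lem.pop} shows that $a>0$ and that, for a constant $b$,
\begin{equation}\label{eq.xi}
\xi(\theta)=a(\theta-\theta_0)^2+b(\theta-\theta_0)^3+O(|\theta-\theta_0|^4).
\end{equation}
Finally, let $\mu_j\coloneqq\E\{\max(z-N,0)^{j/2}\}$ with $N\sim\mathcal N(0,1)$. These constants depend only on $\alpha$.

\subsection{The Local Density}

Let $J_n\coloneqq\{\theta\in\Theta:|\theta-\theta_0|\le n^{-1/4}\log n\}$ and
\[
p_n(\theta)\coloneqq\Phi\left(z-\frac{\sqrt n\,\xi(\theta)+\gamma(\theta)G_n}{\sigma}\right).
\]

\begin{thm}\label{thm.density}
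Let Assumptions \ref{a.model} to \ref{a.smooth} hold.
\begin{itemize}
\item[i)] There is a constant $A_2$, not depending on $\alpha$, such that with probability tending to one every $\theta\in CS$ satisfies $|\theta-\theta_0|\le A_2(\log n/n)^{1/4}$.
\item[ii)] There is an $\epsilon>0$ such that, for any nonrandom measurable functions $w_n:J_n\to[-1,1]$,
\begin{equation}\label{eq.density}
\int_{J_n}w_n(\theta)\{1(\theta\in CS)-p_n(\theta)\}\,d\theta=O_p(n^{-1/2-\epsilon}).
\end{equation}
\end{itemize}
\end{thm}

To this accuracy, the data enter integrals over $CS$ only through the sum $G_n$. The noise that decides whether a particular $\theta$ is retained averages out.

\begin{cor}\label{cor.shape}
Let Assumptions \ref{a.model} to \ref{a.smooth} hold.
\begin{itemize}
\item[i)] $n^{1/4}|CS|\overset{p}{\to}2\mu_1\sqrt{\sigma/a}$, and the number of connected components of $CS$ diverges in probability.
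\item[ii)] There is an $A_1>0$, not depending on $\alpha$, such that with probability tending to one both $\sup CS-\theta_0$ and $\theta_0-\inf CS$ lie between $A_1(\log n/n)^{1/4}$ and $A_2(\log n/n)^{1/4}$.
\item[iii)] Let $I_n$ be a random interval with endpoints $\theta_0+O_p(n^{-1/2})$ such that $\sqrt n|I_n|$ has a positive constant probability limit. Then the infimum and supremum of $CS\cap I_n$ differ from the endpoints of $I_n$ by $o_p(n^{-1/2})$.
\end{itemize}
\end{cor}

By part iii), under our assumptions, intersecting $CS$ with a Wald interval and reporting the extreme points returns the Wald interval to first order.

\subsection{A Root-$n$ Estimator and Confidence Interval}

Define the mean and the central moments of the uniform distribution on $CS$:
\[
\hat\theta\coloneqq\frac1{|CS|}\int_{CS}\theta\,d\theta,\qquad k_j\coloneqq\frac1{|CS|}\int_{CS}(\theta-\hat\theta)^j\,d\theta,\quad j=2,3.
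\]
The corrected center and its standard error are
\begin{equation}\label{eq.est}
\tilde\theta\coloneqq\hat\theta-\frac{\mu_3^2}{3(\mu_1\mu_5-\mu_3^2)}\cdot\frac{k_3}{k_2},\qquad
\widehat{se}\coloneqq\frac{\sqrt6}{2\pi\mu_1\sqrt\sigma}\cdot\frac{|CS|}{n^{1/4}}.
\end{equation}
Here $\mu_1\mu_5>\mu_3^2$ by the Cauchy--Schwarz inequality. The event $|CS|=0$ has vanishing probability, and the estimators may be defined arbitrarily on it. Let
\[
\psi_i\coloneqq-\frac{\langle e(U_i),g(W_i)\rangle}{\E\|g(W)\|^2},\qquad
\Omega\coloneqq\frac{\E\langle g(W),\KK g(W)\rangle}{(\E\|g(W)\|^2)^2},\qquad
\overline\Omega\coloneqq\frac1{\pi^2\,\E\|g(W)\|^2}.
\]

\begin{thm}\label{thm.main}
Under Assumptions \ref{a.model} to \ref{a.smooth}, for every fixed $\alpha\in(0,1)$,
\begin{align}
\sqrt n(\hat\theta-\theta_0)&=\frac1{\sqrt n}\sum_{i=1}^n\psi_i-\frac{b\sigma\mu_3}{2a^2\mu_1}+o_p(1),\label{eq.hat}\\
\sqrt n(\tilde\theta-\theta_0)&=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1)\overset{d}{\to}\mathcal N(0,\Omega).\label{eq.tilde}
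\end{align}
Moreover, $n\,\widehat{se}^{\,2}\overset{p}{\to}\overline\Omega$ and $0<\Omega\le\overline\Omega$. Hence, for $\beta\in(0,1)$ and $z_\beta^*\coloneqq\Phi^{-1}(1-\beta/2)$,
\[
\Pr\left(|\tilde\theta-\theta_0|\le z^*_\beta\,\widehat{se}\right)\to2\Phi\left(z^*_\beta\sqrt{\overline\Omega/\Omega}\right)-1\ge1-\beta.
\]
\end{thm}

The level $\alpha$ of the original set affects neither $\Omega$ nor $\overline\Omega$, and $\beta$ can be chosen separately from it. The theorem is consistent with the known results on local power. Moving $\theta_0$ by $n^{-1/2}$ changes each acceptance probability by a vanishing amount, but $CS$ aggregates enough decisions to reveal the change.

\begin{remark}\label{rem.grid}
The set can be computed by grid search. Theorems \ref{thm.density} and \ref{thm.main} remain true if $\xi_n(\theta)$ in \eqref{eq.CS} is evaluated at the nearest node of a nonrandom grid on $\Theta$ with mesh at most $1/n$. See the end of Appendix \ref{app.density}.
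\end{remark}

\begin{remark}
Unlike $CS$, the new interval is not claimed to be robust to weak instruments. Also, the exponent $\epsilon$ in our proof is small, and we make no claim about accuracy at any given sample size.
\end{remark}

\subsection{Efficiency}

Suppose that the first stage is additive:
\begin{equation}\label{eq.first}
X=\zeta(Z)+\eta,\qquad(W,\eta)\perp Z.
\end{equation}
Let $f_0$ be the density of $W$ and $\mathcal I\coloneqq\int(f_0')^2/f_0$ its Fisher information. Our benchmark is
\[
\Omega_*\coloneqq\frac{1}{\mathcal I\,\Var\{\zeta(Z)\}}.
\]
This is the variance associated with the infeasible moment function $[\zeta(Z)-\E\zeta(Z)](f_0'/f_0)(W)$. When $\eta=0$, it is the Cram\'er--Rao bound for a regression slope with the error density known up to location.

\begin{prop}\label{prop.eff}
Let Assumptions \ref{a.model} to \ref{a.smooth} and equation \eqref{eq.first} hold, and put $B\coloneqq\E\{e(U)\zeta(Z)\}$. Then $g(W)=(f_0'/f_0)(W)B$, and the ratios
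\[
\frac{\Omega}{\Omega_*}=\frac{\Var\{\zeta(Z)\}\langle B,\KK B\rangle}{\|B\|^4},\qquad
\frac{\overline\Omega}{\Omega_*}=\frac{\Var\{\zeta(Z)\}}{\pi^2\|B\|^2}
\]
do not depend on $f_0$. Suppose further that $\zeta$ is strictly monotone. If $\zeta(Z)$ is uniform, the ratios are $85/84$ and $10/\pi^2\approx1.013$. If $\zeta(Z)$ is normal, they are $\frac32\arcsin\frac23\approx1.095$ and $2\sqrt3/\pi\approx1.103$.
\end{prop}

In both cases, a nominal 95\% interval has limiting coverage between 95\% and 95.1\%. For comparison, 2SLS with the instrument $\zeta(Z)$ has asymptotic variance $\mathcal I\,\Var(W)\,\Omega_*$. The factor $\mathcal I\,\Var(W)$ is $1$ for normal errors, is $2$ for Student errors with three degrees of freedom, and is unbounded over normal mixtures. In the uniform case, the variance of $\tilde\theta$ thus exceeds that of 2SLS by at most 1.2\% and can be an arbitrarily small fraction of it.

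\section{Welfare Loss Bounds}\label{sec.welfare}

Consider Example \ref{ex.demand} with a fixed number $K$ of goods. For initial consumption $y_k^0>0$ and price increases $\Delta_k>0$, \citet{FL} derive the welfare loss
\[
\mathrm{WL}(\bm\theta)=\sum_{k=1}^K\theta_k\log\left(1+\frac{\Delta_ky_k^0}{\theta_k}\right)
\]
and show that its partial derivatives are positive. Bounds are therefore obtained by substituting the lower and the upper endpoints of intervals for the $\theta_k$.

\begin{cor}\label{cor.welfare}
Let Assumptions \ref{a.model} to \ref{a.smooth} hold for each good. The bounds obtained from the extreme points of the $K$ sets \eqref{eq.CS} have width of exact order $(\log n/n)^{1/4}$ in probability and coverage tending to one. The bounds obtained from the intervals $\tilde\theta_k\pm z^*_{\beta/K}\widehat{se}_k$, computed from the same sets, have width $O_p(n^{-1/2})$ and asymptotic coverage at least $1-\beta$.
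\end{cor}

\section{Conclusion}\label{sec.conc}

In a smooth, strongly identified model with a scalar parameter, the extreme points of an inverted Chatterjee test converge more slowly than $n^{-1/4}$, while its center of mass converges at rate $n^{-1/2}$. The same set supplies a bias correction and a conservative standard error. We have not treated vector parameters within one equation, discrete regressors, or error densities with jumps. The finite-sample performance of \eqref{eq.est} also remains to be studied.

\appendix
\section{Proofs}

Assumptions \ref{a.model} to \ref{a.smooth} hold throughout, and $n$ is large. Positive constants $c$ and $C$ may change between occurrences and do not depend on $n$ or $\theta$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. We use the Efron--Stein inequality in the form $\Var(S)\le\sum_i\E(S-S_i)^2$, where $S_i$ is any function of the observations other than $O_i$.

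For a given $\theta$, write $\gamma=\gamma(\theta)$ and $V=V_\gamma=W-\gamma X$. Define
\[
f_\gamma(v)\coloneqq\E f(v+\gamma X|X,Z),\qquad Q_\gamma(v)\coloneqq\E\{e(U)f(v+\gamma X|X,Z)\},\qquad m_\gamma\coloneqq Q_\gamma/f_\gamma,
\]
with $m_\gamma=0$ where $f_\gamma=0$. Then $f_\gamma$ is the density of $V$, and $m_\gamma(V)=\E\{e(U)|V\}$. Put $e_i\coloneqq e(U_i)$, $m_i\coloneqq m_\gamma(V_i)$ and $d_i\coloneqq e_i-m_i$. A subscript $(i)$ refers to the observation with the $i$-th smallest $V$. The leading noise term will be
\[
T_\theta\coloneqq\frac6{\sqrt n}\sum_{i=1}^{n-1}\langle d_{(i)},d_{(i+1)}\rangle.
\]
Given $V_1,\ldots,V_n$, the $d_i$ are independent, bounded and centered. In particular, $\E T_\theta=0$.

\subsection{Proof of Theorem \ref{thm.density}}\label{app.density}

Lemmas \ref{lem.pop} to \ref{lem.be} concern one parameter value. Lemmas \ref{lem.overlap} to \ref{lem.high} concern two values, and Lemma \ref{lem.int} integrates over the parameter.

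\begin{lem}\label{lem.pop}
Uniformly in $\theta\in\Theta$:
\begin{itemize}
\item[i)] $\E\|m_\gamma(V)\|_\infty^4+\E\|m_\gamma(V)-\gamma g(W)\|^2\le C\gamma^4$;
\item[ii)] $\Pr\{f_\gamma(V)<f_0(W)/2\}\le C\gamma^4$;
\item[iii)] $\int\|\partial_vm_\gamma\|^2f_\gamma\le C\gamma^2$ and $\int|\partial_v\log f_\gamma|^4f_\gamma\le C$, where the integrals are over $\{f_\gamma>0\}$;
\item[iv)] $\xi(\theta)\ge c\gamma^2$, and \eqref{eq.xi} holds with $a>0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\tilde\E$ integrate over an independent copy $\tilde O$ of $O$. Define
\[
\varphi(\gamma,h)\coloneqq f_\gamma(V_\gamma+h)=\tilde\E f\big(W+h+\gamma(\tilde X-X)\big|\tilde X,\tilde Z\big).
\]
The function $q(\gamma,h)\coloneqq Q_\gamma(V_\gamma+h)$ has the same form with an extra factor $e(\tilde U)$. Both are four times continuously differentiable. At $h=0$, their partial derivatives of order $j$ are bounded in supremum norm by $\varphi(\gamma,0)\Lambda_j(\gamma)$, where
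\[
\Lambda_j(\gamma)\coloneqq\frac{\tilde\E\{(1+|X|+|\tilde X|)^j\,|f^{(j)}(V_\gamma+\gamma\tilde X|\tilde X,\tilde Z)|\}}{f_\gamma(V_\gamma)}.
\]
The derivatives of $f$ vanish almost everywhere on $\{f=0\}$. Bayes' formula thus gives $\Lambda_j(\gamma)=\E\{(1+|X|+|X^*|)^j|\ell_j^*|\,|\,O\}$ almost surely, where $O$ and $O^*$ are i.i.d.\ given $V_\gamma$. By the Jensen and Cauchy--Schwarz inequalities, $\Lambda\coloneqq\max_{j\le4}\Lambda_j^{1/j}$ satisfies $\sup_\gamma\E\Lambda(\gamma)^4<\infty$.

By Fubini's theorem, $\Lambda$ is almost surely integrable over $\gamma(\Theta)$. Gr\"onwall's inequality shows that $\varphi(\cdot,0)$ is positive on this interval and that
\[
|\log\varphi(\gamma,0)-\log\varphi(0,0)|\le\left|\int_0^\gamma\Lambda(s)\,ds\right|.
\]
The right-hand side has fourth moment at most $C\gamma^4$, which proves ii). The second bound in iii) follows from $|\partial_h\log\varphi(\gamma,0)|\le\Lambda(\gamma)$.

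Let $M\coloneqq q/\varphi$, so that $M(\gamma,0)=m_\gamma(V_\gamma)$ and $\|M\|_\infty\le1$. By the quotient rule, the partial derivatives of $M$ of order $j$ at $(\gamma,0)$ are bounded by $C\Lambda(\gamma)^j$. Independence of $W$ and $Z$ gives $q(0,h)=0$ for all $h$. It follows that $M(0,0)=\partial_hM(0,0)=0$ and
\[
\partial_\gamma M(0,0)=\frac{\tilde\E\{e(\tilde U)\tilde Xf^{(1)}(W|\tilde X,\tilde Z)\}-X\partial_hq(0,0)}{f_0(W)}=g(W).
\]
Taylor's formula in $\gamma$ with integral remainder, applied to $M$ and $\partial_hM$, proves i) and the first bound in iii).

The fourth derivative of $\|M(\gamma,0)\|^2$ is bounded by $C\Lambda(\gamma)^4$. Hence $\xi(\theta)=a\gamma^2+b_0\gamma^3+O(\gamma^4)$ for some $b_0$, and expanding $\gamma(\theta)$ gives \eqref{eq.xi}. Finally,
\[
\E\{Vm_\gamma(V)\}=\E\{Ve(U)\}=-\gamma\,\E\{Xe(U)\},
\]
and $\E\{Xe(U)\}\ne0$ by Assumption \ref{a.rel}. Since $\E V^2\le C$, the Cauchy--Schwarz inequality gives $\xi(\theta)\ge c\gamma^2$. This also shows that $a>0$.
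\end{proof}

\begin{lem}\label{lem.rough}
Set $m_{(0)}=m_{(n+1)}=0$ and $\mathcal D\coloneqq\sum_{i=0}^n\|m_{(i+1)}-m_{(i)}\|^2$. Uniformly in $\theta\in\Theta$,
\[
\E\mathcal D+\Var(\mathcal D)\le C(1+n^{5/7}\gamma^2).
\]
\end{lem}

\begin{proof}
Let $h=n^{-1/7}$. Call a point $v$ with $f_\gamma(v)>0$ \emph{regular} if $f_\gamma\ge f_\gamma(v)/2$ on $[v,v+h]$. If $v$ is not regular, integrate $\partial_v\log f_\gamma$ up to the first point at which $f_\gamma$ has halved. H\"older's inequality gives
\[
(\log2)^4f_\gamma(v)\le2h^3\int_v^{v+h}|\partial_v\log f_\gamma|^4f_\gamma.
\]
Integrating over $v$ shows that $V$ fails to be regular with probability at most $Ch^4$.

Call $i\in\{1,\ldots,n-1\}$ \emph{ordinary} if $V_{(i)}$ is regular and $V_{(i+1)}-V_{(i)}\le h$. For any $L>0$, at most $2L/h+2\#\{i:|V_i|>L\}$ spacings exceed $h$. Taking $L=n^{2/7}$, we find that the expected number of indices that are not ordinary is at most $Cn^{3/7}$. By Cauchy--Schwarz and Lemma \ref{lem.pop}-i), they contribute at most $C(n^{3/7}\cdot n\gamma^4)^{1/2}=Cn^{5/7}\gamma^2$ to $\E\mathcal D$. For ordinary $i$,
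\[
\|m_{(i+1)}-m_{(i)}\|^2\le\frac{2h}{f_\gamma(V_{(i)})}\int_{V_{(i)}}^{V_{(i)}+h}\|\partial_vm_\gamma\|^2f_\gamma.
\]
The sum of the right-hand sides over all observations has mean at most $Cnh^2\gamma^2=Cn^{5/7}\gamma^2$. The terms $i=0$ and $i=n$ are bounded. This proves the bound on $\E\mathcal D$.

Deleting observation $(i)$ changes $\mathcal D$ by $2\langle m_{(i)}-m_{(i-1)},m_{(i+1)}-m_{(i)}\rangle$. The squares of these changes sum to at most $C\mathcal D$, so the Efron--Stein inequality gives $\Var(\mathcal D)\le C\,\E\mathcal D$.
\end{proof}

The next expansion refines, for our model, representations of the kind used by \citet{An} and \citet{ADN}.

\begin{lem}\label{lem.exp}
Write $\sqrt n\,\xi_n(\theta)=T_\theta+\sqrt n\,\xi(\theta)+\gamma G_n+\rem(\theta)$. Uniformly in $\theta\in\Theta$,
\[
|\E\,\rem(\theta)|\le Cn^{-1/2}(1+n^{5/7}\gamma^2),\qquad\Var\{\rem(\theta)\}\le C(n^{-1}+n^{-2/7}\gamma^2+\gamma^4).
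\]
\end{lem}

\begin{proof}
Let $F_n$ be the empirical distribution function of the $U_i$, and let $\bar e\coloneqq n^{-1}\sum_ie_i$, so that $\bar e(t)=F_n(t)-t$. Put $H_0(t)\coloneqq2t(1-t)$ and
\[
H_n(t)\coloneqq\frac1n\sum_{i=1}^{n-1}1\big(U_{(i)}\wedge U_{(i+1)}<t\le U_{(i)}\vee U_{(i+1)}\big),\qquad\mathcal R\coloneqq\int(H_n-H_0)\,d\bar e.
\]
Then $\xi_n=1-3\int H_n\,dF_n+O(n^{-2})$ and
\[
\int H_n\,dF_n=\frac1n\sum_{i=1}^{n-1}\|e_{(i+1)}-e_{(i)}\|^2+\frac1n\sum_{i=1}^nH_0(U_i)-\frac13+\mathcal R.
\]
Since $2\|e(u)\|^2+H_0(u)=2/3$, we obtain
\begin{equation}\label{eq.rep}
\xi_n=\frac6n\sum_{i=1}^{n-1}\langle e_{(i)},e_{(i+1)}\rangle-3\mathcal R+O(n^{-1}),
\end{equation}
with a nonrandom bound on the last term.

We first bound $\mathcal R$. For fixed $t$, almost surely $H_n(t)=n^{-1}\sum_{i<n}\{e_{(i+1)}(t)-e_{(i)}(t)\}^2$. This has variance at most $C/n$ by Efron--Stein. Conditioning on the $V_i$ shows that its mean is within $C/n+2\E\|m_1\|_\infty^2$ of $H_0(t)$. Thus $\E\|H_n-H_0\|^2\le C(n^{-1}+\gamma^4)$.

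Let $H^-$ and $\mathcal R^-$ be computed without $O_1$, keeping the divisor $n$. The function $n(H_n-H^-)$ is a signed sum of at most three indicators of intervals, and
\[
\mathcal R-\mathcal R^-=\int(H_n-H^-)\,d\bar e+\frac1n\int(H^--H_0)\,de_1.
\]
The first term is at most $6\|\bar e\|_\infty/n$ in absolute value, and $\E\|\bar e\|_\infty^2\le C/n$ by the Dvoretzky--Kiefer--Wolfowitz inequality. As $U_1$ is independent of $H^-$, the second term has mean zero and second moment at most $n^{-2}\E\|H^--H_0\|^2$. Efron--Stein now gives $\Var(\sqrt n\,\mathcal R)\le C(n^{-1}+\gamma^4)$. By exchangeability,
\[
\E\mathcal R=\E\int(H_n-H_0)\,de_1=\E\int(H_n-H^-)\,de_1=O(n^{-1}).
\]

Next, substituting $e_i=d_i+m_i$ in the sum in \eqref{eq.rep} gives
\begin{align*}
\sum_{i=1}^{n-1}\langle e_{(i)},e_{(i+1)}\rangle={}&\frac{\sqrt n}{6}T_\theta+\sum_{i=1}^n\big(2\langle e_i,m_i\rangle-\|m_i\|^2\big)\\
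&+\sum_{i=1}^n\langle d_{(i)},m_{(i-1)}+m_{(i+1)}-2m_{(i)}\rangle-\frac{\mathcal D}2.
\end{align*}
The i.i.d.\ variables $2\langle e_i,m_i-\gamma g(W_i)\rangle-\|m_i\|^2$ have mean $\xi(\theta)/6$ and, by Lemma \ref{lem.pop}-i), variance at most $C\gamma^4$. Given the $V_i$, the sum on the second line has mean zero and variance at most $C\mathcal D$. Lemma \ref{lem.rough} completes the proof.
\end{proof}

\begin{lem}\label{lem.be}
Uniformly in $\theta\in J_n$, $\sup_x|\Pr(T_\theta\le x)-\Phi(x/\sigma)|\lesssim n^{-1/2}$.
\end{lem}

\begin{proof}
The covariance kernel of $e_i$ given $V_i$ is $\KK_i(s,t)=\KK(s,t)+L_i(s,t)-m_i(s)m_i(t)$. Here $L_i(s,t)\coloneqq m_i(s\wedge t)-sm_i(t)-tm_i(s)$ has mean zero. Given the $V_i$, the summands of $T_\theta$ are centered, uncorrelated and $1$-dependent. Since $36\iint\KK^2=36/90=\sigma^2$, the conditional variance of $T_\theta$ is
\[
s_n^2=\frac{36}n\sum_{i=1}^{n-1}\iint\KK_{(i)}\KK_{(i+1)}=\sigma^2+\frac{72}n\sum_{i=1}^n\iint\KK L_i+O\left(\frac1n+\frac1n\sum_{i=1}^n\|m_i\|_\infty^2\right).
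\]
Hence $\E|s_n^2-\sigma^2|\le C(n^{-1/2}+\gamma^2)\lesssim n^{-1/2}$.

For a sum of centered $1$-dependent variables with total variance one, the Kolmogorov distance to $\mathcal N(0,1)$ is at most a universal constant times the sum of the third absolute moments \citep[Theorem 2.6]{ChS}. On $\{s_n^2\ge\sigma^2/2\}$, the conditional distribution function of $T_\theta$ is therefore within $C(n^{-1/2}+|s_n^2-\sigma^2|)$ of $\Phi(\cdot/\sigma)$. Off this event the same bound is trivial. Take expectations.
\end{proof}

In the next three lemmas, $\theta$ and $\theta'$ are distinct points of $J_n$, and a prime marks an object associated with $\theta'$. Write $T=T_\theta$ and $T'=T_{\theta'}$. Let $F$ and $F'$ be the distribution functions of $V$ and $V'$, and put $\lambda\coloneqq(\log n)^2/n$. Call two observations $O_1$ and $O_2$ \emph{close} if both $|F(V_1)-F(V_2)|\le\lambda$ and $|F'(V_1')-F'(V_2')|\le\lambda$. Define
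\[
\rho\coloneqq n\lambda^2+n\Pr(O_1\text{ and }O_2\text{ are close}).
\]
Note that $\rho\ge(\log n)^4/n$. Fix $\kappa$ with $2/3<\kappa<p/(p+1)$. The following bound is a quantitative counterpart of the adjacency condition in \citet[Assumption 3]{FL}.

\begin{lem}\label{lem.overlap}
$\rho\lesssim(n|\theta-\theta'|)^{-\kappa}$.
\end{lem}

\begin{proof}
Let $f_{WX}$ be the density of $(W,X)$. The ratio of the joint density of $(V,V')$ to the product of its marginals, evaluated at $O$, is
\[
\chi(O)\coloneqq\frac{f_{WX}(W,X)}{|\gamma-\gamma'|\,f_\gamma(V)f_{\gamma'}(V')}.
\]
Given $O_1$, the probability that $O_2$ is close to it and $\chi(O_2)\le\chi(O_1)$ is at most $\min\{2\lambda,4\lambda^2\chi(O_1)\}$. By symmetry,
\[
\Pr(O_1\text{ and }O_2\text{ are close})\le4\lambda\,\E\min\{1,2\lambda\chi(O)\}.
\]
By Lemma \ref{lem.pop}-ii) and Assumption \ref{a.smooth}-iii), we have $\chi(O)\le C/\{|\gamma-\gamma'|f_0(W)\}$ outside an event of probability $\lesssim1/n$. Using $\min(1,x)\le x^\kappa$, we obtain
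\[
\rho\lesssim\frac1n+(n|\gamma-\gamma'|)^{-\kappa}\int f_0^{1-\kappa}.
\]
By H\"older's inequality, the integral is at most
\[
\{\E(1+|W|)^p\}^{1-\kappa}\left\{\int(1+|w|)^{-p(1-\kappa)/\kappa}dw\right\}^\kappa<\infty.
\]
Finally, $|\gamma-\gamma'|\ge|\theta-\theta'|/2$ on $J_n$.
\end{proof}

Define $\mathcal C(s,t)\coloneqq\E\ee^{\ii sT+\ii tT'}-\E\ee^{\ii sT}\,\E\ee^{\ii tT'}$.

\begin{lem}\label{lem.low}
For all real $s$ and $t$, $|\mathcal C(s,t)|\le C|st|\{(s^2+t^2)/n+\rho\}$.
\end{lem}

\begin{proof}
For a finite family $\bm A$ of observations, define $T(\bm A)$ and $T'(\bm A)$ by the same formulas, keeping the factor $6/\sqrt n$. Write $\bm A+o$ for the family with a point $o$ added. Adding, deleting or changing one point changes either statistic by at most $C/\sqrt n$.

\textit{Step 1: telescoping.} We use the replacement identity that underlies the Efron--Stein inequality and the method of \citet{C08}. Let $\tilde O_1,\ldots,\tilde O_n$ be an independent copy of the sample. For each $j$, put $\bm A=(O_i)_{i\ne j}$ and $\bm B=(\tilde O_1,\ldots,\tilde O_{j-1},O_{j+1},\ldots,O_n)$. Replacing the arguments of $T'$ one at a time gives
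\[
\mathcal C(s,t)=\sum_{j=1}^n\E\left[\ee^{\ii sT(\bm A+O_j)}\left\{\ee^{\ii tT'(\bm B+O_j)}-\ee^{\ii tT'(\bm B+\tilde O_j)}\right\}\right].
\]
The term in braces has mean zero given $(\bm A,\bm B)$, so we may subtract $\ee^{\ii sT(\bm A)}$ from the first factor. The $j$-th term therefore equals $\E\Psi(O_j,O_j)-\E\Psi(O_j,\tilde O_j)$. Here, for fixed points $o$ and $o'$,
\[
\Psi(o,o')\coloneqq\E H,\qquad H\coloneqq\ee^{\ii L}(\ee^{\ii sD}-1)(\ee^{\ii tD'}-1),
\]
with $L\coloneqq sT(\bm A)+tT'(\bm B)$, $D\coloneqq T(\bm A+o)-T(\bm A)$ and $D'\coloneqq T'(\bm B+o')-T'(\bm B)$. We regard these as functions of the i.i.d.\ family $\omega$ of the at most $2n$ distinct variables in $\bm A$ and $\bm B$.

\textit{Step 2: two resampling operations.} Let $\tau$ act on $\omega$ by redrawing the immediate left and right neighbors of $o$ among $\bm A$ in the $V$-order, when they exist. Each is redrawn independently from the law of $O$ given its current value of $V$. The choice of neighbors depends only on the values of $V$, so $\tau$ preserves the law of $\omega$. Define $\tau'$ in the same way from $o'$, $\bm B$ and $V'$. Implement the operations with two independent families of uniform variables attached to the members of $\omega$. Then
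\[
\omega^{10}\coloneqq\tau\omega,\qquad\omega^{01}\coloneqq\tau'\omega,\qquad\omega^{11}\coloneqq\tau'\tau\omega
\]
all have the law of $\omega$. Also, $\omega^{10}$ and $\omega^{01}$ are independent given $\omega$.

Let $S$ be the set of points whose value of $F(V)$ is within $\lambda$ of that of $o$. Define $S'$ likewise from $F'(V')$ and $o'$. Call a configuration \emph{good} if:
\begin{itemize}
\item none of its members lies in $S\cap S'$;
\item the two nearest members of $\bm A$ on each side of $o$ in the $V$-order (all of them, if there are fewer) lie in $S$;
\item the corresponding statement holds for $\bm B$, $o'$, $V'$ and $S'$.
\end{itemize}
On a given side of $o$, the set $S$ either contains every point or has probability $\lambda$. In the latter case it contains at least two members of $\bm A$ with probability $1-O(n^{-2})$. The same is true for $S'$. Thus
\begin{equation}\label{eq.bad}
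\Pr(\omega\text{ is not good})\le2n\Pr(O\in S\cap S')+Cn^{-2}.
\end{equation}

\textit{Step 3: factorization.} Suppose that all four configurations are good. The members moved by $\tau$ lie in $S\setminus S'$ before and after the move. Hence $\omega$ and $\omega^{10}$ have the same members in $S'$, and $\tau'$ makes the same replacement in both. The members it moves lie in $S'\setminus S$ before and after the move. Consequently, $\omega^{11}$ arises from $\omega^{01}$ by the same replacement that takes $\omega$ to $\omega^{10}$.

This replacement preserves the $V$-order. Its effect on $T(\bm A)$ therefore depends only on the two nearest members on each side of $o$, and these are the same in $\omega$ and $\omega^{01}$. The symmetric statement holds for $\tau'$ and $T'(\bm B)$. It follows that
\[
L(\omega^{11})=L(\omega^{10})+L(\omega^{01})-L(\omega),\qquad D(\omega^{11})=D(\omega^{10}),\qquad D'(\omega^{11})=D'(\omega^{01}).
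\]
On this event, $H(\omega^{11})$ equals $H^*\coloneqq\ee^{\ii L(\omega)}H_1H_2$, where
\[
H_1\coloneqq\ee^{\ii\{L(\omega^{10})-L(\omega)\}}\big(\ee^{\ii sD(\omega^{10})}-1\big),\qquad
H_2\coloneqq\ee^{\ii\{L(\omega^{01})-L(\omega)\}}\big(\ee^{\ii tD'(\omega^{01})}-1\big).
\]

The following estimates hold without restriction to the good event. Both $H$ and $H^*$ are bounded by $C|st|/n$. Moreover,
\[
|H_1-\ii sD(\omega^{10})|\le C|s|(|s|+|t|)/n.
\]
The variable $D(\omega^{10})$ is a linear combination of at most three inner products. Each pairs the centered vector $d$ of a redrawn neighbor with either the vector of $o$ or that of the other redrawn neighbor. Hence $\E\{D(\omega^{10})|\omega\}=0$, and $|\E(H_1|\omega)|\le C|s|(|s|+|t|)/n$. The analogous bound holds for $H_2$. Conditional independence gives $|\E H^*|\le C|st|(s^2+t^2)/n^2$. Together with \eqref{eq.bad},
\[
|\Psi(o,o')|\le\frac{C|st|}n\left\{\frac{s^2+t^2}n+n\Pr(O\in S\cap S')+n^{-2}\right\}.
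\]
When $o=o'=O_j$, the mean of $\Pr(O\in S\cap S')$ is the probability that two observations are close. When $(o,o')=(O_j,\tilde O_j)$, the mean is at most $4\lambda^2$. Summing over $j$ proves the lemma.
\end{proof}

For large frequencies we condition so as to isolate independent factors, a classical device for dependent sums \citep{GH}. Here the factors must be separated in two orderings at once.

\begin{lem}\label{lem.high}
For $|s|\le\sqrt n/2$ and all real $t$, $|\E\ee^{\ii sT+\ii tT'}|\le\exp\{-cs^2/(\log n)^2\}+C\rho$.
\end{lem}

\begin{proof}
Generate the sample as follows. Draw $V_i$, and then two \emph{candidates} $O_i^+$ and $O_i^-$ independently from the law of $O$ given $V=V_i$. Let an independent fair sign $\varsigma_i$ select $O_i$ from the two. Call the observations with $i\le n/2$ \emph{anchors}. They divide the $V$-axis into gaps, and they also divide the $V'$-axis into gaps. Call an index $i>n/2$ \emph{active} if $U_i^-\le1/3$ and $U_i^+>2/3$. For some $c_0>0$, the following three statements hold outside an event of probability at most $C\rho$.

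(a) \emph{At least $c_0n$ pairs of active indices are adjacent in the $V$-order.} The expected number of adjacent pairs of indices exceeding $n/2$ is asymptotic to $n/4$. By Lemma \ref{lem.pop}-i), the expected number of $i$ with $\|m_i\|_\infty>1/6$ is $o(n)$. Given the $V_i$, every other index exceeding $n/2$ is active with probability at least $1/36$, independently. The count thus has mean at least $2c_0n$ for a suitable $c_0$. It has bounded differences in the independent pairs $(O_i^+,O_i^-)$, so McDiarmid's inequality applies.

(b) \emph{Each gap has mass at most $\lambda$ under the relevant distribution, $F$ or $F'$, and contains at most $C(\log n)^2$ candidates.} Partition each axis into intervals of mass between $\lambda/3$ and $\lambda/2$. By binomial tail bounds, with probability $1-O(n^{-2})$ each interval contains an anchor and at most $C(\log n)^2$ candidates. Each gap then meets at most two intervals.

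(c) \emph{At most $c_0n/2$ pairs $i\ne j$ have a candidate of $i$ close to a candidate of $j$.} The expected number of such pairs is at most $2n\rho$, so Markov's inequality applies.

Suppose that (a)--(c) hold. Remove the pairs in (c) from those in (a). At least $c_0n/2$ pairs remain. The two members of a remaining pair share a $V$-gap, so by (b) no $V'$-gap contains a candidate of each. Every pair uses one $V$-gap and at most four $V'$-gaps, and every gap is used by at most $C(\log n)^2$ pairs. A greedy choice yields at least $cn/(\log n)^2$ pairs, no two of which use a common gap. This choice and the events (a)--(c) depend only on the candidates and the signs of the anchors.

Condition on all candidates and on all signs except those of the chosen pairs. The contribution of each $V'$-gap to $T'$ depends on at most one free sign, so $T'$ is affine in the free signs. The statistic $T$ is a constant plus a sum of functions of $(\varsigma_i,\varsigma_j)$, one for each chosen pair. The coefficient of $\varsigma_i\varsigma_j$ is
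\[
\frac6{4\sqrt n}\big\langle e(U_i^+)-e(U_i^-),\,e(U_j^+)-e(U_j^-)\big\rangle\in\left[\frac1{2\sqrt n},\frac3{2\sqrt n}\right].
\]
Up to a factor of modulus one, the conditional mean of $\ee^{\ii sT+\ii tT'}$ is therefore a product over the chosen pairs of terms
\[
\E\ee^{\ii(u_0\varsigma_i\varsigma_j+u_1\varsigma_i+u_2\varsigma_j)}=\cos u_0\cos u_1\cos u_2-\ii\sin u_0\sin u_1\sin u_2,
\]
where $|s|/(2\sqrt n)\le|u_0|\le3/4<\pi/4$. Each term has modulus at most $\cos u_0\le\exp\{-s^2/(8n)\}$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{lem}\label{lem.int}
Uniformly over nonrandom measurable $w:J_n\to[-1,1]$ and $x:J_n\to\mathbb R$,
\[
\E\left|\int_{J_n}w(\theta)\big[1\{T_\theta\le x(\theta)\}-\Phi\{x(\theta)/\sigma\}\big]d\theta\right|\lesssim n^{-1/4-3\kappa/8}.
\]
\end{lem}

\begin{proof}
Let $\Upsilon$ be independent of the data, with density proportional to $\{\sin(y/8)/y\}^4$. It has a finite first moment, and its characteristic function $\phi_\Upsilon$ vanishes outside $[-1/2,1/2]$. Put
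\[
S_n(y)\coloneqq\Pr(\Upsilon\le\sqrt n\,y)=\frac12+\frac1{2\pi}\int_{-\sqrt n/2}^{\sqrt n/2}\frac{\sin(sy)}s\,\phi_\Upsilon(s/\sqrt n)\,ds.
\]
By Lemma \ref{lem.be}, uniformly in $x$,
\begin{equation}\label{eq.smooth}
\E|S_n(x-T_\theta)-1(T_\theta\le x)|\le\Pr(|T_\theta-x|\le|\Upsilon|/\sqrt n)\lesssim n^{-1/2}.
\end{equation}
For any $x$ and $x'$, the formula for $S_n$ gives
\[
|\cov\{S_n(x-T),S_n(x'-T')\}|\le C\iint_{|s|,|t|\le\sqrt n/2}\frac{|\mathcal C(s,t)|}{|st|}\,ds\,dt.
\]
We split the integral into three parts. Where $|s|\vee|t|\le(\log n)^2$, Lemma \ref{lem.low} bounds the integrand by $C\rho$. Where $|s|\wedge|t|\le n^{-2}$, the same lemma bounds it by $C(1+\rho)$, and the area is $O(n^{-3/2})$. On the rest, apply Lemma \ref{lem.high} to the larger frequency, exchanging $\theta$ and $\theta'$ if necessary. It bounds both the joint and the relevant marginal characteristic function by $C\rho$, while $1/|st|$ integrates to $O\{(\log n)^2\}$. The covariance is therefore $\lesssim\rho$.

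By Lemma \ref{lem.overlap},
\[
\Var\left[\int_{J_n}w(\theta)S_n\{x(\theta)-T_\theta\}d\theta\right]\lesssim\iint_{J_n^2}(n|\theta-\theta'|)^{-\kappa}d\theta\,d\theta'\lesssim n^{-1/2-3\kappa/4}.
\]
By \eqref{eq.smooth} and Lemma \ref{lem.be}, removing the smoothing and replacing the mean by its normal approximation cost $\lesssim|J_n|n^{-1/2}\lesssim n^{-3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.density}]
\textit{Part i).} Lemmas \ref{lem.pop}-iv) and \ref{lem.exp} give $\E\xi_n(\theta)\ge c\gamma^2-C/n$. Changing or deleting one observation changes $\xi_n$ by at most $C/n$. Indeed, it affects a bounded number of adjacencies and moves each other rank by at most one. By McDiarmid's inequality, there is an $A$ such that, for every fixed $z_0$ and all large $n$,
\begin{equation}\label{eq.tail}
\Pr\{\sqrt n\,\xi_n(\theta)\le z_0\}\le n^{-3}\quad\text{whenever }|\gamma(\theta)|\ge A(\log n/n)^{1/4}.
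\end{equation}

These values of $\gamma$ form two closed intervals. The ordering changes only at the crossings $\gamma_{ij}\coloneqq(W_i-W_j)/(X_i-X_j)$. Given $\gamma$ in one of the intervals, let $\gamma^*$ be the largest crossing in that interval not exceeding $\gamma$, or the left endpoint if there is none. In the latter case, the statistic is the same at $\gamma$ and $\gamma^*$. If $\gamma^*=\gamma_{ij}$, the other $n-2$ observations are independent of $\gamma_{ij}$. Almost surely they have no ties there, so their ordering is the same at $\gamma$ and $\gamma_{ij}$. The statistic at $\gamma$ is then within $C/n$ of the statistic of those $n-2$ observations at $\gamma_{ij}$.

Apply \eqref{eq.tail} at the two left endpoints, and apply it with sample size $n-2$ conditionally on each $(O_i,O_j)$. By a union bound, the probability that any $\gamma$ in the two intervals is retained is $O(1/n)$. Since $|\gamma(\theta)|\ge c|\theta-\theta_0|$ on $\Theta$, part i) follows.

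\textit{Part ii).} By linearity we may assume $w_n\ge0$. Set
\[
\epsilon\coloneqq\min\{1/168,\,(3\kappa-2)/40\},\qquad h_n\coloneqq n^{-1/4-2\epsilon}.
\]
On $J_n$, Lemma \ref{lem.exp} gives $|\E\,\rem(\theta)|\lesssim n^{-2/7}$ and $\Var\{\rem(\theta)\}\lesssim n^{-11/14}$. By Chebyshev's inequality,
\[
\Pr\{|\rem(\theta)|>h_n\}\lesssim n^{-2/7+4\epsilon}\le h_n.
\]
So the set of $\theta\in J_n$ with $|\rem(\theta)|>h_n$ has expected measure $\lesssim n^{-1/2-2\epsilon}$.

Let $\mathcal Y$ be a grid in $[-\log n,\log n]$ with mesh $n^{-3\epsilon}$, and put $x_y(\theta)\coloneqq\sigma z-\sqrt n\,\xi(\theta)-\gamma(\theta)y$. Since $G_n=O_p(1)$, with probability tending to one some $y\in\mathcal Y$ satisfies $\sup_{J_n}|\gamma(\theta)(G_n-y)|\le h_n$. For this $y$, and wherever $|\rem(\theta)|\le h_n$,
\[
1\{T_\theta\le x_y(\theta)-2h_n\}\le1(\theta\in CS)\le1\{T_\theta\le x_y(\theta)+2h_n\}.
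\]
Moreover, $\Phi[\{x_y(\theta)\pm2h_n\}/\sigma]$ is within $Ch_n$ of $p_n(\theta)$, which contributes $\lesssim n^{-1/2-2\epsilon}$ after integration. Finally, sum the bound of Lemma \ref{lem.int} over the thresholds $x_y\pm2h_n$ with $y\in\mathcal Y$. The expected maximum of the corresponding errors is $\lesssim n^{3\epsilon-1/4-3\kappa/8}\le n^{-1/2-2\epsilon}$. Markov's inequality proves \eqref{eq.density}.
\end{proof}

For Remark \ref{rem.grid}, evaluate every function of $\theta$ in Lemmas \ref{lem.exp} to \ref{lem.int} at the nearest node. Rounding moves $\theta$ by at most $1/n$, so part i) is unaffected. In Lemma \ref{lem.int}, bound the covariance by one when $|\theta-\theta'|\le4/n$. This adds $\lesssim n^{-5/4}$ to the variance. For all other pairs, rounding at most halves the distance. Rounding also changes $p_n$ by $O_p(n^{-3/4}\log n)$ uniformly on $J_n$. Hence Theorem \ref{thm.density} still holds, and it is the only property of $CS$ used below.

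\subsection{Proof of Corollary \ref{cor.shape}}

Write $\theta=\theta_0+n^{-1/4}t$ and $\Pi(t)\coloneqq\Phi(z-at^2/\sigma)$. By \eqref{eq.xi}, uniformly in $|t|\le\log n$,
\[
\sqrt n\,\xi(\theta)+\gamma(\theta)G_n=at^2+n^{-1/4}(bt^3+tG_n)+O_p\{n^{-1/2}(\log n)^4\}.
\]
Since $\Phi$ has a bounded second derivative,
\begin{equation}\label{eq.pn}
p_n(\theta)=\Pi(t)+n^{-1/4}\,\frac{bt^2+G_n}{2a}\,\Pi'(t)+O_p\{n^{-1/2}(\log n)^6\}
\end{equation}
uniformly on the same range. Put $v\coloneqq\sigma/a$. Writing $\Pi(t)=\Pr\{t^2\le v(z-N)\}$ gives
\begin{equation}\label{eq.mom}
\int t^j\,\Pi(t)\,dt=\frac{2}{j+1}\,v^{(j+1)/2}\mu_{j+1}\qquad\text{for even }j\ge0.
\end{equation}

i) The limit of $n^{1/4}|CS|$ follows from Theorem \ref{thm.density} with $w_n=1$ and from \eqref{eq.mom} with $j=0$. Now let $w_n$ be the indicator of a fixed bounded interval of values of $t$. The fraction of this interval covered by $CS$ converges to the average of $\Pi$ over it, which lies strictly between $0$ and $1$. So the interval contains a boundary point of $CS$ with probability tending to one. This applies to any finite number of disjoint closed intervals, and the number of components diverges.

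ii) Consider the interval on which $\theta-\theta_0$ lies between $A_1(\log n/n)^{1/4}$ and twice that value. There $\sqrt n\,\xi(\theta)+\gamma(\theta)G_n\le4aA_1^2\sqrt{\log n}+o_p(1)$ uniformly. If $A_1$ is small enough, then $p_n\ge n^{-1/8}$ on the interval with probability tending to one. The integral of $p_n$ is then at least $n^{-3/8}$, which dominates the error in \eqref{eq.density}. So $CS$ meets the interval. The left side is treated in the same way, and the upper bounds are Theorem \ref{thm.density}-i).

iii) For fixed $u_1<u_2$, equations \eqref{eq.density} and \eqref{eq.pn} give
\[
\sqrt n\,\big|CS\cap[\theta_0+u_1/\sqrt n,\,\theta_0+u_2/\sqrt n]\big|\overset{p}{\to}(u_2-u_1)\Phi(z)>0.
\]
Thus, for any fixed $L$, the set $CS$ meets every cell of any fixed finite equal-length partition of $[\theta_0-L/\sqrt n,\theta_0+L/\sqrt n]$ with probability tending to one. Take $L$ large and the partition fine. \qed

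\subsection{Proof of Theorem \ref{thm.main}}

For $j=0,\ldots,3$, let $N_j\coloneqq\int t^j\,1(\theta_0+n^{-1/4}t\in CS)\,dt$. With probability tending to one, $CS\subset J_n$. Apply \eqref{eq.density} with $w_n=(t/\log n)^j$ and substitute \eqref{eq.pn}. The tails of $\Pi$ and $\Pi'$ beyond $\log n$ are smaller than any power of $n$, so
\[
N_j=\int t^j\,\Pi(t)\,dt+\frac{n^{-1/4}}{2a}\int t^j(bt^2+G_n)\Pi'(t)\,dt+o_p(n^{-1/4}).
\]
For odd $j$ the first integral vanishes. Integration by parts and \eqref{eq.mom} give $\int t^j\Pi'(t)\,dt=-2v^{j/2}\mu_j$ for odd $j$. Hence $N_0\overset{p}{\to}2v^{1/2}\mu_1$, $N_2/N_0\overset{p}{\to}v\mu_3/(3\mu_1)$, and
\begin{align*}
n^{1/4}\frac{N_1}{N_0}&=-\frac{\mu_1G_n+bv\mu_3}{2a\mu_1}+o_p(1),\\
n^{1/4}\frac{N_3}{N_0}&=-\frac{v(\mu_3G_n+bv\mu_5)}{2a\mu_1}+o_p(1).
\end{align*}
The left-hand side of the first line is $\sqrt n(\hat\theta-\theta_0)$, and $-G_n/(2a)=n^{-1/2}\sum_i\psi_i$. This proves \eqref{eq.hat}.

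In the third central moment, the terms in $G_n$ cancel:
\[
nk_3=n^{1/4}\left(\frac{N_3}{N_0}-\frac{3N_1N_2}{N_0^2}+\frac{2N_1^3}{N_0^3}\right)\overset{p}{\to}-\frac{bv^2}{2a}\cdot\frac{\mu_1\mu_5-\mu_3^2}{\mu_1^2}.
\]
Since $\sqrt n\,k_2\overset{p}{\to}v\mu_3/(3\mu_1)$, we get
\[
\frac{\mu_3^2}{3(\mu_1\mu_5-\mu_3^2)}\cdot\sqrt n\,\frac{k_3}{k_2}\overset{p}{\to}-\frac{bv\mu_3}{2a\mu_1}.
\]
This limit is the constant in \eqref{eq.hat}, which proves the expansion in \eqref{eq.tilde}. As $U\perp W$, the $\psi_i$ have mean zero and variance $\Omega$, and the central limit theorem applies.

The operator $\KK$ is positive definite with largest eigenvalue $\pi^{-2}$, so $0<\Omega\le\overline\Omega$. Finally,
\[
n\,\widehat{se}^{\,2}=\frac{6N_0^2}{4\pi^2\mu_1^2\sigma}\overset{p}{\to}\frac6{\pi^2a}=\overline\Omega.
\]
Slutsky's theorem gives the limiting coverage. \qed

\subsection{Proofs of Proposition \ref{prop.eff} and Corollary \ref{cor.welfare}}

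\begin{proof}[Proof of Proposition \ref{prop.eff}]
Let $h$ be a smooth function with compact support. Integration by parts given $(X,Z)$, followed by \eqref{eq.first}, gives
\[
\E\{h(W)g(W)\}=-\E\{h'(W)e(U)X\}=-\E\{h'(W)\}B=\E\{h(W)(f_0'/f_0)(W)\}B.
\]
This identifies $g$, and the two ratios follow by substitution. They are invariant to nonconstant affine transformations of $\zeta$. To evaluate them, we use $\langle B,\KK B\rangle=\Var\{\int_0^UB(t)\,dt\}$.

In the uniform case we may take $\zeta(Z)=U$. Then $\Var\{\zeta(Z)\}=1/12$, $B(t)=-t(1-t)/2$ and $\|B\|^2=1/120$. Also,
\[
\langle B,\KK B\rangle=\frac{\Var(3U^2-2U^3)}{144}=\frac{17}{20160}.
\]

In the normal case we may take $\zeta(Z)=\Phi^{-1}(U)$. With $\phi$ the standard normal density, $B=-\phi\circ\Phi^{-1}$ and $\|B\|^2=\int\phi^3=1/(2\pi\sqrt3)$. The bivariate normal orthant formula gives
\[
\langle B,\KK B\rangle=\frac{\Var\{\Phi(\sqrt2N)\}}{4\pi}=\frac{\arcsin(2/3)}{8\pi^2}.
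\]
Substitution yields the stated values.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.welfare}]
Near the true parameter, the partial derivatives of $\mathrm{WL}$ are bounded and bounded away from zero. The width of the welfare bounds is thus of the same order as the sum of the $K$ interval lengths. The bounds cover the true loss whenever every interval covers its parameter. The first claim now follows from Corollary \ref{cor.shape}-ii). The second follows from Theorem \ref{thm.main} and Bonferroni's inequality.
\end{proof}

\end{document}
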